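\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\nbr}[1]{\left\|#1\right\|}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\allowdisplaybreaks

\title{The Trade-off Between Regret and Stored Losses\\ When the Leader Is Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
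Follow-the-leader has logarithmic regret in any norm as soon as the losses are
convex and Lipschitz and their running averages are strongly convex, because the
leader is then stable and its forward regret is nonpositive. The price is that
every step optimizes over all past losses. We determine what a learner can
achieve if it may keep only $m$ of them. Up to logarithmic factors, the
dimension-free minimax regret over $T$ rounds is
$\min\{T^{1/2}m^{-1/4},\,T/m\}$ for arbitrary norms, with a phase transition at
$m=T^{2/3}$, and $(T/m)^{1/2}$ for the Euclidean norm. The lower bounds hold for
randomized learners that may solve any finite number of convex problems exactly
on the losses they hold. In particular, matching the leader requires keeping
$T/\mathrm{polylog}\,T$ losses. The upper bound rests on a new stability
argument. An average of weighted empirical risk minimizers on $n$ samples has
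excess risk at most $18L^2/(\alpha(n+1))$ in every norm, even if only the
\emph{population} risk is $\alpha$-strongly convex. This estimator needs no
knowledge of $\alpha$, of the Lipschitz constant $L$, or of the norm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Stability explains the success of many learning algorithms, both on iid data
\cite{BE02,SSSS10} and online \cite{KV05,RB11}. Saha, Jain and Tewari
\cite{SJT12} turned the online connection into a recipe. On $L$-Lipschitz
losses, regret is at most $L$ times the \emph{stability}, which is the distance
the learner travels, plus the \emph{forward regret}, which is the regret it
would have if every move were made one round earlier. Their first example is
Follow-The-Leader (FTL), whose steps have length $O(1/t)$ and whose forward
regret is nonpositive. The argument works in every norm. It also uses strong
convexity only through the \emph{cumulative} losses, so no individual loss has
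to be curved.

This generality is expensive. The $t$-th step of FTL solves a problem that
involves all $t$ past losses, whereas mirror descent and implicit online
learning touch only the latest one. The conclusion of \cite{SJT12} asks how
algorithms compare once regret is weighed against the work done in each step. We
answer this question, up to logarithmic factors, under exactly the hypotheses
that the stability proof for FTL uses. Our measure of work is the number $m$ of
past losses that the learner keeps and can compute with.

Over arbitrary norms, the minimax regret is
\[
\tilde\Theta\bigl(T^{1/2}/m^{1/4}\bigr)\quad\text{for } m\le T^{2/3},
\qquad\qquad
\tilde\Theta\bigl(T/m\bigr)\quad\text{for } m\ge T^{2/3}.
\]
The two regimes are attained by different uses of the buffer. A small buffer
holds a random sample of the past and serves to locate the leader. A large
buffer holds the first $m$ losses and serves as a regularizer. For the Euclidean
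norm the rate is $\tilde\Theta(\sqrt{T/m})$ throughout. The norm is thus
irrelevant at both ends of the range, but costs a factor of about $T^{1/6}$ at
$m=T^{2/3}$.

Two ingredients are new. The first solves a statistical problem. To locate the
leader we must minimize a strongly convex function from samples that are merely
convex. Empirical risk minimization (ERM) can fail at this task, and the
guarantees for stochastic mirror descent contain a constant that depends on the
norm and can be as large as the dimension. We show that \emph{averaging}
weighted ERM solutions over subsamples attains the rate $O(1/n)$ with an
absolute constant. The reason is that whenever a sample makes the solution
unstable, averaging over that sample's presence lowers the population risk.

The second ingredient is a loss sequence whose curvature cannot be exploited
from a small part of the past. Taken together, the losses determine the best
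point in hindsight. Any $m$ of them disclose only information that is useless
for predicting the next loss.

Section~\ref{sec:prelim} recalls the stability of leaders and
Section~\ref{sec:setup} defines the model. Section~\ref{sec:related} discusses
earlier work. Section~\ref{sec:main} states the main theorem and proves the
statistical result. The algorithms are analyzed in Section~\ref{sec:upper} and
the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists
open questions.

\section{Strong Convexity and Stable Leaders}
\label{sec:prelim}

Throughout, $\Ccal\subset\RR^d$ is compact and convex, $\nbr{\cdot}$ is an
arbitrary norm, and $[n]=\{1,\dots,n\}$. When a convex function has several
minimizers over $\Ccal$, $\argmin$ denotes the one of least Euclidean norm. Any
other fixed strictly convex tie-breaking function would do.

\begin{definition}
A function $f:\Ccal\to\RR$ is $\alpha$-strongly convex if
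$s\mapsto f(\xb+s\hb)-\frac{\alpha}{2}s^2\nbr{\hb}^2$ is convex along every
segment in $\Ccal$.
\end{definition}

If $\xb$ minimizes such a function over $\Ccal$, then
\begin{equation}
\label{eq:growth}
f(\ub)\ge f(\xb)+\tfrac{\alpha}{2}\nbr{\ub-\xb}^2\qquad\text{for all }\ub\in\Ccal.
\end{equation}
A convex $L$-Lipschitz function on $\Ccal$ has at each point a subgradient of
dual norm at most $L$. Its \emph{linearization} at that point is the
corresponding affine minorant. The next lemma is the standard analysis of
leaders, arranged as in \cite{SJT12}.

\begin{lemma}
\label{lem:ftl}
Let $G_0$ be convex and continuous, and let $g_1,\dots,g_n$ be convex and
$L$-Lipschitz. Suppose that $G_t=G_0+g_1+\dots+g_t$ is $\lambda_t$-strongly
convex for $t\ge1$, and let $\wb_{t+1}=\argmin G_t$ for $t\ge0$. Then for all
$\ub\in\Ccal$,
\[
\sum_{t=1}^n\bigl[g_t(\wb_t)-g_t(\ub)\bigr]\le G_0(\ub)-\min G_0+\sum_{t=1}^n\frac{2L^2}{\lambda_t}.
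\]
\end{lemma}
\begin{proof}
{\bf Stability:} By \eqref{eq:growth} and the optimality of $\wb_t$ for $G_{t-1}$,
\[
\tfrac{\lambda_t}{2}\nbr{\wb_t-\wb_{t+1}}^2\le G_t(\wb_t)-G_t(\wb_{t+1})
\le g_t(\wb_t)-g_t(\wb_{t+1})\le L\nbr{\wb_t-\wb_{t+1}}.
\]
So $\nbr{\wb_t-\wb_{t+1}}\le 2L/\lambda_t$ and
$g_t(\wb_t)-g_t(\wb_{t+1})\le2L^2/\lambda_t$.

{\bf Forward Regret:} Summing $g_t(\wb_{t+1})\le\min G_t-\min G_{t-1}$ gives
$\sum_t g_t(\wb_{t+1})\le G_n(\ub)-\min G_0$. Adding the two bounds proves the
lemma.
\end{proof}

\section{Setup}
\label{sec:setup}

An adversary fixes losses $\ell_1,\dots,\ell_T$ on $\Ccal$. Write
$F_t=\ell_1+\dots+\ell_t$ and $F_t^*=\min F_t$.

\begin{definition}
The sequence is \emph{$(L,\alpha)$-admissible} if every $\ell_t$ is convex and
$L$-Lipschitz and every $F_t$ is $\alpha t$-strongly convex.
\end{definition}

The regret of the plays $\wb_1,\dots,\wb_T$ is
$\Rcal(T)=\sum_t\ell_t(\wb_t)-F_T^*$. By Lemma~\ref{lem:ftl}, FTL has regret at
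most $\frac{2L^2}{\alpha}(1+\ln T)$ on every admissible sequence. Rescaling the
losses and the norm turns any pair $(L,\alpha)$ into any other, and preserves
the ratio of the regret to $L^2/\alpha$.

A \emph{learner with buffer $m$} knows $\Ccal$, the norm, $L$, $\alpha$ and $T$,
and may be randomized. Round $t$ proceeds as follows.
\begin{itemize}\itemsep0pt
\item The learner plays $\wb_t\in\Ccal$, and then $\ell_t$ becomes available.
\item The learner makes queries to the available losses.
\item The learner keeps at most $m$ of the available losses. The others are
never available again.
\end{itemize}
A \emph{query} consists of a proper lower semicontinuous convex function
$g:\Ccal\to\RR\cup\{+\infty\}$ and a weight $\beta_s\ge0$ for each available
loss $\ell_s$. The answer is the point $\argmin(g+\sum_s\beta_s\ell_s)$,
together with the value and the subdifferential of each available loss at that
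point. Taking $g$ to be the indicator of a point gives the usual first-order
oracle. The learner remembers all answers exactly, and its other computation is
unrestricted.

Thus FTL has buffer $T$. Mirror descent, dual averaging and exact implicit
updates with any Bregman divergence have buffer $0$. In a fixed dimension,
enough queries would let the learner copy each loss to any accuracy. As usual
for oracle complexity \cite{NY83}, we study the dimension-free regime, in which
the total number of queries may be any finite number that does not depend on
$d$.

\section{Related Work}
\label{sec:related}

Logarithmic regret for strongly convex losses is due to \cite{HAK07}. See
\cite{SK08,SJT12,M17} for FTL in general norms. If each loss is strongly convex
in the Euclidean norm, online gradient descent matches FTL without a buffer.
Garber \cite{G19} extends this to certain losses that are not strongly convex,
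assuming that in every round the expected curvature is comparable to one fixed
matrix. We make no assumption on the curvature in individual rounds, and then a
buffer is necessary.

For iid data, ERM has excess risk $O(L^2/(\alpha n))$ if every sample is
strongly convex, but can fail to learn if the samples are only convex
\cite{SSSS10}. In the Euclidean norm, stochastic gradient methods need only a
strongly convex population risk \cite{HK14,RSS12}. Juditsky and Nesterov
\cite{JN14} treat general norms. Their bounds carry the ratio between the range
and the modulus of a prox-function on the unit ball, which is of order $d$ for
$\ell_\infty^d$. Theorem~\ref{thm:bag} removes this factor, at the cost of using
the sampled functions in full. The estimator is a form of bagging \cite{B96},
whose stabilizing effect is studied in \cite{EEP05,SBW24}. Randomly dropping
losses from FTL appears in \cite{EKW14}, and linearly growing weights appear in
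\cite{LSB12}.

Finite buffers filled by reservoir sampling \cite{V85} have been used for online
learning with pairwise losses \cite{KSJK13}. Lower bounds on memory, measured in
bits, are known for continual learning \cite{CPP22}, for prediction with experts
\cite{PR23} and for offline convex optimization \cite{MSSV22,MNS26}. To our
knowledge, these lines of work give no trade-off for the problem considered
here. Our lower bound borrows the device of hiding a term in a region where it
vanishes identically, which is used against proximal oracles in \cite{WS16}. It
also uses the binary indexing of \cite{F94}.

\section{Regret, storage and stability}
\label{sec:main}

Define
\[
\Phi(T,m)=\min\Bigl\{\frac{\sqrt T}{m^{1/4}},\ \frac Tm\Bigr\},
\qquad\qquad \Phi_2(T,m)=\sqrt{\frac Tm}.
\]

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all
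$T\ge2$, $1\le m\le T$ and $L,\alpha>0$.
\begin{enumerate}\itemsep0pt
\item[(a)] For every domain and every norm there is a learner with buffer $m$,
whose number of queries is bounded by a function of $T$ alone, such that on
every $(L,\alpha)$-admissible sequence
\[
\EE\,\Rcal(T)\le C\,\frac{L^2}{\alpha}\bigl(\Phi(T,m)+\ln T\bigr).
\]
\item[(b)] For every $Q$ there are a domain and a norm such that every learner
with buffer $m$ and at most $Q$ queries has, on some $(L,\alpha)$-admissible
sequence,
\[
\EE\,\Rcal(T)\ge c\,\frac{L^2}{\alpha}\cdot\frac{\Phi(T,m)}{\ln^8T}.
\]
\item[(c)] If only the Euclidean norm is allowed, both statements hold with
$\Phi_2$ in place of $\Phi$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:upper} and~\ref{sec:lower}. We first
establish the statistical result on which part (a) depends.

\subsection{Stability from averaging}

Let $f_1,\dots,f_n$ be independent copies of a random convex $L$-Lipschitz
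function on $\Ccal$ whose mean $F$ is $\alpha$-strongly convex. This does not
make ERM stable. Following \cite{SSSS10}, take $f(\wb)=\sum_jb_jw_j^2$ on the
Euclidean unit ball, with independent fair bits $b_j$ and $d\gg2^n$. With high
probability some unit vector has empirical loss $0$ and excess risk $1/2$. We
therefore use the \emph{bagged leader}
\begin{equation}
\label{eq:bag}
\hat\xb=2^{-n}\sum_{S\subseteq[n]}\ \argmin_{\wb\in\Ccal}\ \sum_{i\in S}i\,f_i(\wb).
\end{equation}

\begin{theorem}
\label{thm:bag}
Let $\ub=\argmin F$. In every norm and every dimension,
\[
\EE\,F(\hat\xb)-F(\ub)\le\frac{18L^2}{\alpha(n+1)}
\qquad\text{and}\qquad
\EE\nbr{\hat\xb-\ub}^2\le\frac{36L^2}{\alpha^2(n+1)}.
\]
\end{theorem}
\begin{proof}
Let $\xi_1,\dots,\xi_n$ be independent fair bits, independent of the sample, and
let $X_0=\argmin\sum_ii\,\xi_if_i$. Let $X_i$ be the average of $X_0$ over
$\xi_1,\dots,\xi_i$, with the other bits and the sample held fixed. Then
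$X_n=\hat\xb$. Write $X_{i-1}^0$ and $X_{i-1}^1$ for the values of $X_{i-1}$ at
$\xi_i=0$ and $\xi_i=1$, so that $X_i$ is their midpoint. Put
\[
\gamma_i=\EE F(X_i)-F(\ub),\qquad
\delta_i=\EE\nbr{X_{i-1}^1-X_{i-1}^0},\qquad
e_i=\EE\bigl[f_i(X_0)-f_i(\ub)\mid\xi_i=1\bigr].
\]

{\bf Stability:} Strong convexity of $F$ at the midpoint and Jensen's inequality
give
\begin{equation}
\label{eq:bag1}
\gamma_i\le\gamma_{i-1}-\tfrac{\alpha}{8}\delta_i^2 .
\end{equation}

{\bf Forward Regret:} The quantity $e_i$ is the excess loss on $f_i$ of a
solution that has already seen $f_i$. By the optimality of $X_0$,
\begin{equation}
\label{eq:bag2}
\sum_{i=1}^ni\,e_i=2\,\EE\sum_{i=1}^ni\,\xi_i\bigl[f_i(X_0)-f_i(\ub)\bigr]\le0 .
\end{equation}

To combine the two, note that $X_{i-1}^0$ does not depend on $f_i$, so
$\EE F(X_{i-1}^0)=\EE f_i(X_{i-1}^0)$. Since $F$ and $f_i$ are $L$-Lipschitz,
\[
\EE F(X_{i-1})\le\EE F(X_{i-1}^0)+\tfrac12L\delta_i
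\le\EE f_i(X_{i-1}^1)+\tfrac32L\delta_i .
\]
Convexity of $f_i$ gives $\EE f_i(X_{i-1}^1)\le\EE[f_i(X_0)\mid\xi_i=1]$. Hence
$\gamma_{i-1}\le e_i+\frac32L\delta_i$. With $B_i=i(i+1)/2$, this and
\eqref{eq:bag1} yield
\[
B_i\gamma_i-B_{i-1}\gamma_{i-1}=B_i(\gamma_i-\gamma_{i-1})+i\gamma_{i-1}
\le i\,e_i+\tfrac32iL\delta_i-\tfrac{\alpha}{8}B_i\delta_i^2
\le i\,e_i+\frac{9i^2L^2}{2\alpha B_i}.
\]
The last term is at most $9L^2/\alpha$. Summing over $i$ and using
\eqref{eq:bag2} gives $B_n\gamma_n\le9nL^2/\alpha$, which is the first claim.
The second follows from \eqref{eq:growth}.
\end{proof}

The proof never shows that any single $\delta_i$ is of order $1/n$. An unstable
sample costs an amount linear in $\delta_i$, and averaging it out gains an
amount quadratic in $\delta_i$.

\section{Analysis of algorithms with a buffer}
\label{sec:upper}

Both of our algorithms follow the leader of linearized losses plus a strongly
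convex term, so Lemma~\ref{lem:ftl} applies to both. The first takes this term
directly from the buffer. The second uses the buffer only to decide where the
term should be centered.

\subsection{Truncated Follow The Leader}

Keep $\ell_1,\dots,\ell_m$ forever. Let $g_t=\ell_t$ for $t\le m$, and let $g_t$
be the linearization of $\ell_t$ at $\wb_t$ for $t>m$. Play
$\wb_{t+1}=\argmin(g_1+\dots+g_t)$.

\begin{theorem}
\label{thm:trunc}
On every admissible sequence, truncated FTL has
$\Rcal(T)\le\frac{2L^2}{\alpha}\bigl(1+\ln m+\frac Tm\bigr)$.
\end{theorem}
\begin{proof}
We have $g_t\le\ell_t$, with equality at $\wb_t$. Apply Lemma~\ref{lem:ftl} with
$G_0=0$ and $\lambda_t=\alpha\min\{t,m\}$.
\end{proof}

\subsection{Restarted Follow The Regularized Leader}

Normalize $L=\alpha=1$. Fix in advance any $1$-Lipschitz, $1$-strongly convex
function $\psi$ on $\Ccal$. If there is none, then there is no admissible
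sequence either.

The buffer has $m$ slots. In round $t$, each slot is overwritten by $\ell_t$
independently with probability $1/t$. After round $n$ the slots therefore hold
$m$ independent uniform draws from $\ell_1,\dots,\ell_n$. The first play is
arbitrary. After each round $n\in\{1,2,4,\dots\}$ with $n<T$, the learner
computes the bagged leader $\yb$ of its $m$ slots and sets
\begin{align*}
G_0(\wb)&=\lambda\bigl(\psi(\wb)-\psi(\yb)+\nbr{\wb-\yb}\bigr),
&\lambda&=\min\{n^{2/3},\,n^{1/2}m^{1/4}\}&&\text{(general norm)},\\
G_0(\wb)&=\tfrac{\lambda}{2}\nbr{\wb-\yb}_2^2,
&\lambda&=\tfrac12\sqrt{n\min\{n,m\}}&&\text{(Euclidean norm)}.
\end{align*}
In the rounds $n<t\le n'=\min\{2n,T\}$ it plays the minimizer of $G_0$ plus the
linearizations of $\ell_{n+1},\dots,\ell_{t-1}$ at the points it played.

\begin{theorem}
\label{thm:restart}
On every admissible sequence, this learner has expected regret
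$O\bigl(\frac{L^2}{\alpha}(T^{1/2}m^{-1/4}+T^{1/3})\bigr)$ in a general norm,
and $O\bigl(\frac{L^2}{\alpha}(\sqrt{T/m}+\ln T)\bigr)$ in the Euclidean norm.
\end{theorem}
\begin{proof}
Let $\xb_t=\argmin F_t$ and
$\Delta_n=\sum_{t=n+1}^{n'}\ell_t(\wb_t)-(F_{n'}^*-F_n^*)$. The regret is
$\ell_1(\wb_1)-F_1^*+\sum_n\Delta_n$, and $\ell_1(\wb_1)-F_1^*\le2$ by
\eqref{eq:growth} and Lipschitz continuity. Fix $n$ and put
$D=\nbr{\xb_{n'}-\xb_n}$. The slots have mean $F_n/n$, so
Theorem~\ref{thm:bag} gives $\EE\nbr{\yb-\xb_n}^2\le36/m$.

{\bf Stability:} In both cases $G_0$ is $\lambda$-strongly convex. The stability
term of Lemma~\ref{lem:ftl} is at most $2n/\lambda$.

{\bf Forward Regret:} In both cases $\min G_0=0$, so the forward regret against
$\xb_{n'}$ is at most $G_0(\xb_{n'})$. Moreover, by \eqref{eq:growth},
\[
\sum_{t=n+1}^{n'}\ell_t(\xb_{n'})=F_{n'}^*-F_n(\xb_{n'})\le F_{n'}^*-F_n^*-\tfrac n2D^2 .
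\]
Together these give $\Delta_n\le G_0(\xb_{n'})-\frac n2D^2+2n/\lambda$.

In a general norm, $G_0(\xb_{n'})\le2\lambda D+2\lambda\nbr{\yb-\xb_n}$. Hence
\[
\EE\Delta_n\le\frac{2\lambda^2}{n}+\frac{12\lambda}{\sqrt m}+\frac{2n}{\lambda}
\le4n^{1/3}+14\,n^{1/2}m^{-1/4}.
\]
In the Euclidean norm,
$G_0(\xb_{n'})\le\lambda D^2+\lambda\nbr{\yb-\xb_n}^2$ and $\lambda\le n/2$.
Hence
\[
\EE\Delta_n\le\frac{36\lambda}{m}+\frac{2n}{\lambda}\le4+22\sqrt{n/m}.
\]
Summing over $n=1,2,4,\dots$ completes the proof.
\end{proof}

If $m\ge T^{2/3}$, then $\Phi=T/m$ and Theorem~\ref{thm:trunc} applies. If
$m\le T^{2/3}$, then $\Phi=T^{1/2}m^{-1/4}\ge T^{1/3}$ and
Theorem~\ref{thm:restart} applies. Both learners make at most
$2T+2^m\lceil\log_2T\rceil$ queries. This proves the upper bounds in
Theorem~\ref{thm:main}.

In the Euclidean case, the bagged leader can be replaced by one pass of
stochastic gradient descent over $\min\{n,m\}$ slots, whose mean squared error
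is $O(1/\min\{n,m\})$ by \cite[Lemma 1]{RSS12}. The regret bound keeps its
order, and the whole run then uses $O(T)$ subgradients and projections.

\section{A lower bound for all algorithms}
\label{sec:lower}

We begin with a sketch. The domain is the set of distributions on strings, and
the comparator is a hidden string $\sigma$. The last rounds reward agreement
with longer and longer prefixes of $\sigma$, which a learner cannot achieve
without predicting the next letter. The earlier rounds must supply curvature. A
fixed quadratic would do so, but it would charge the comparator too much.
Instead we use terms $(y_A-y_{A'})^2$ with $A\subset A'$, where $y_A$ is the
probability of agreeing with $\sigma$ on the positions $A$. These terms vanish
at the comparator. Their drawback is that they reveal $\sigma_{A'}$ to anyone
who knows $\sigma_A$. We therefore route each long difference through a
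\emph{lock} of $M$ extra letters. A stored loss discloses one letter of each
lock, and a lock stays shut while at most half of its letters are known.

Put $\Lambda=\lceil\log_2T\rceil$ and $M=2m\Lambda$.

\begin{theorem}
\label{thm:lower}
Suppose that $T\ge16M$, and let $k$ be an integer with
$1\le k\le\min\{\sqrt M,\,T/M\}$. For every $Q$ there are a simplex $\Ccal$, a
norm that is a maximum of at most $2k\Lambda$ Euclidean seminorms, and numbers
$L,\alpha$ with $L^2/\alpha=O(M\Lambda^6)$, with the following property. Every
learner with buffer $m$ and at most $Q$ queries has
$\EE\,\Rcal(T)\ge\frac14\sqrt{kMT}$ on some $(L,\alpha)$-admissible sequence.
\end{theorem}

This implies the lower bounds in Theorem~\ref{thm:main}. The ratio of the regret
to $L^2/\alpha$ is $\Omega(\sqrt{kT/M}\,\Lambda^{-6})$. With the largest allowed
$k$, this is $\Omega(\Phi\Lambda^{-7})$. For the Euclidean case take $k=1$, and
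replace the maximum of the seminorms by the square root of the sum of their
squares. This is an inner product norm. The change preserves $L$ and divides
$\alpha$ by at most $2\Lambda$, so the ratio is $\Omega(\Phi_2\Lambda^{-15/2})$.
Finally, if $T<16M$, then $\Phi,\Phi_2\le32\Lambda$ and it suffices to force
regret $L^2/(8\alpha)$. Repeating the loss $\frac12(w-s)^2$ on $[-1,1]$, with one
random sign $s$, does so.

The rest of the section proves Theorem~\ref{thm:lower}.

\subsection{The construction}

{\bf Parameters.} Let $J$ be the largest integer with $2^JM\le T/2$, so that
$3\le J\le\Lambda$. Set
\[
K=J+k,\quad N=\Bigl\lfloor\frac{T}{2k}\Bigr\rfloor,\quad
\theta=2^{-4\Lambda},\quad r=8\Lambda+3,\quad \rho=r+2,\quad
\delta=2^{-r}=\frac{\theta^2}{8},\quad \mu=\frac1{200\Lambda\rho^2}.
\]
We will use the inequalities
\begin{equation}
\label{eq:params}
K\le2k\Lambda,\qquad N\ge\frac{T}{4k}\ge\frac M4,\qquad K\theta\le1,\qquad 80\,\theta\rho T\le1 .
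\end{equation}
The last two hold because $\theta\le T^{-4}$ and $T\ge32\Lambda$.

{\bf Positions.} Divide the positions $[n]$, where $n=K(N+M)$, into $K$
consecutive blocks. Each block consists of $N$ \emph{plain} positions followed by
$M$ \emph{lock} positions, and the latter carry the indices $1,\dots,M$. Block
$b$ ends at $p_b=b(N+M)$, and $p_0=0$.

The \emph{parent} of $b$ is $b^-=b-1$ if $b\le J$. If $b>J$, it is $b^-=b-2^s$,
where $2^s$ is the largest power of two dividing $b-J$. Two properties follow.
\begin{itemize}\itemsep0pt
\item[(P1)] Each block lies in at most $\Lambda$ of the intervals $(b^-,b]$.
Indeed, intervals of equal length are disjoint, and there are at most
$1+\log_2k\le\Lambda$ lengths.
\item[(P2)] If $e\le J$ and $b>e$, then $b^-\ge e$, and taking parents
repeatedly leads from $b$ to $e$ in at most $2\Lambda$ steps. Indeed, each step
above $J$ clears one binary digit of $b-J$.
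\end{itemize}

Each block $b$ has a random chain of sets $A_0\subseteq\dots\subseteq A_{r+1}$.
Draw $i=p_{b^-}$ with probability $1/2$, and otherwise draw $i$ uniformly from
the plain positions of block $b$. Independently draw $a_1,\dots,a_r$ uniformly
from $[M]$. Let $A_0=[i]$. For $1\le j\le r$, let $A_j$ be $A_{j-1}$ together
with the lock position of block $b$ that has index $a_j$. Let $A_{r+1}=[p_b]$.
We write $\EE_b$ for expectation over this chain.

{\bf Domain and norm.} Let $q\ge8n(Q+T)/\delta$ be an integer, and let $\Ccal$
be the simplex of distributions on $[q]^n$. For a signed measure $\hb$ on
$[q]^n$, a set $A\subseteq[n]$ and $s\in[q]^A$, let $\hb[A,s]$ be the mass of
the strings that equal $s$ on $A$. Define
\[
|\hb|_b^2=\sum_{j=0}^{r+1}\EE_b\sum_{s\in[q]^{A_j}}\hb[A_j,s]^2,\qquad
\nbr{\hb}=\max_{b\in[K]}|\hb|_b,\qquad
\Psi(\xb)=\sum_{b=1}^K|\xb|_b^2 .
\]
This is a norm because $[p_K]=[n]$. The function $\Psi$ is $2$-strongly convex,
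and $|\xb|_b^2\le\rho$ on $\Ccal$.

{\bf Losses.} Fix $\sigma\in[q]^n$ and write $y_A=\xb[A,\sigma_A]$ for
$\xb\in\Ccal$. Note that $y_A\in[0,1]$ and that $y_A$ decreases as $A$ grows.
Inside $\EE_b$ we abbreviate $y_j=y_{A_j}$ and $z=\EE_b[y_r\mid i]$. We use the
gate
\[
\Gamma(D,y)=\bigl(D+\theta y-\theta^2\bigr)_+ ,\qquad 0\le D\le y .
\]
If $y>\theta$, the gate equals $D$ plus an affine function of $y$. If
$y<\theta^2/2$, it equals $0$. Define the following functions of $\xb$:
\begin{align*}
H&=\Psi-\sum_{b=1}^K\sum_{j=0}^{r+1}\EE_b\,(y_j-2\theta)_+^2, &
U_{b,a}&=\sum_{j=1}^{r}\EE_b\Bigl[\Gamma\bigl((y_{j-1}-y_j)^2,\,y_{j-1}\bigr)\Bigm|a_j=a\Bigr],\\
P_b&=\sum_{j=0}^{r+1}\EE_b\,(1-y_j)^2, &
V_b&=\EE_b\,\Gamma\bigl(\EE_b[(y_r-y_{r+1})^2\mid i],\,z\bigr).
\end{align*}
The function $H$ arises from $\Psi$ by replacing each $y_j^2$ with the Huber
function $y_j^2-(y_j-2\theta)_+^2$. All four functions are convex and
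nonnegative on $\Ccal$. For $e\in[J]$ and $a\in[M]$, let
\[
f_{e,a}=H+\sum_{b<e}P_b+\sum_{b>e}\bigl(U_{b,a}+V_b\bigr).
\]
We call $a$ the \emph{index} of this loss. The sequence has three parts.
\begin{itemize}\itemsep0pt
\item \emph{Warm-up.} In rounds $1,\dots,M$ the loss is $\mu\Psi$.
\item \emph{Epochs.} For $e=1,\dots,J$, the rounds $2^{e-1}M<t\le2^eM$ cycle
through $f_{e,1},\dots,f_{e,M}$.
\item \emph{Test.} The next $kN\le T/2$ rounds go through the plain positions
$i$ of the blocks $J+1,\dots,K$ in increasing order. The loss for position $i$
is $-\sqrt{M/N}\;y_{[i]}$. Any remaining losses are zero.
\end{itemize}

\subsection{The sequence is admissible}

\begin{lemma}
\label{lem:lip}
Every loss is $L$-Lipschitz on $\Ccal$ with $L=14\Lambda\sqrt{M\rho}$.
\end{lemma}
\begin{proof}
We bound the absolute value of the one-sided derivative at $\xb$ in a feasible
direction $\hb$. Write $v_A=\hb[A,\sigma_A]$ and $v_j=v_{A_j}$.

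The Huber function has slope in $[0,2y]$ at $y\ge0$. So block $b$ contributes at
most $2|\xb|_b|\hb|_b\le2\sqrt\rho\,|\hb|_b$ to the derivative of $H$, and the
same holds for $\Psi$. The derivative of $P_b$ is also at most
$2\sqrt\rho\,|\hb|_b$. Since $k\le\sqrt M$, these contributions total at most
$4K\sqrt\rho\nbr{\hb}\le8\Lambda\sqrt{M\rho}\nbr{\hb}$.

Let $\pi_b=y_{[p_{b^-}]}-y_{[p_b]}$. This is the probability that a string drawn
from $\xb$ first differs from $\sigma$ in one of the blocks $(b^-,b]$, so
$\sum_b\pi_b\le\Lambda$ by (P1). Every set in the chain of block $b$ lies
between $[p_{b^-}]$ and $[p_b]$, so $0\le y_{j-1}-y_j\le\pi_b$. Conditioning on
$a_j=a$ multiplies a second moment by at most $M$. The derivative of
$U_{b,a}+V_b$ is therefore at most
\[
(2\pi_b+\theta)\sqrt M\sum_{j=1}^{r+1}\Bigl[(\EE_bv_{j-1}^2)^{1/2}+(\EE_bv_j^2)^{1/2}\Bigr]
\le2(2\pi_b+\theta)\sqrt{M\rho}\,|\hb|_b .
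\]
The sum over $b$ is at most $6\Lambda\sqrt{M\rho}\nbr{\hb}$. This covers the
warm-up and the epochs. For a plain position $i$ of block $b$ we have
$v_{[i]}^2\le2N|\hb|_b^2$, so the test losses are $\sqrt{2M}$-Lipschitz.
\end{proof}

\begin{lemma}
\label{lem:curv}
Let $\bar f_e=\frac1M\sum_af_{e,a}$. For $1\le e<J$, the function
$\bar f_e+\bar f_{e+1}$ is $\mu$-strongly convex.
\end{lemma}
\begin{proof}
Fix a segment $\xb+s\hb$ in $\Ccal$, and define $v_A$ and $v_j$ as above.
Finitely many points cut the segment into open pieces on which each of the
inequalities $y_A\le\theta$, $y_A\le2\theta$ and $z\le\theta$ is either always
true or always false. The function is convex, so its slope can only jump upward
at the cuts. It is therefore enough to treat one piece. Put
\begin{align*}
\tau_b&=\sum_{j=0}^{r+1}\EE_b\,v_j^2,\qquad
\varphi_b=|\hb|_b^2-\tau_b\ge0,\qquad
\eta_b=\sum_{j=0}^{r+1}\EE_b\,v_j^2\,\ind{y_j\le2\theta},\\
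\zeta_b&=\sum_{j=1}^{r}\EE_b\,(v_{j-1}-v_j)^2\,\ind{y_{j-1}>\theta}
+\EE_b\,(v_r-v_{r+1})^2\,\ind{z>\theta},\\
\Ecal&=\sum_{b=1}^K(\varphi_b+\eta_b)+\sum_{b\le e}\tau_b+\sum_{b>e}\zeta_b .
\end{align*}
On the piece, $\bar f_e+\bar f_{e+1}-\Ecal s^2$ is convex in $s$. The three sums
in $\Ecal$ come, in order, from $H$, from the terms $P_b$ of $\bar f_{e+1}$, and
from the gates of $\bar f_e$. Since $\mu/2=1/(400\Lambda\rho^2)$, it remains to
show that $|\hb|_b^2\le400\Lambda\rho^2\Ecal$ for every $b$. This is clear for
$b\le e$.

Let $b>e$, and put $\omega_b=\eta_b+\zeta_b$ and
$W=r\sum_{j=1}^r(v_{j-1}-v_j)^2$. Then $(v_0-v_j)^2\le W$ for $j\le r$. Whenever
$y_{j-1}\le\theta$ we also have $y_j\le\theta$, and both terms on the right of
$(v_{j-1}-v_j)^2\le2v_{j-1}^2+2v_j^2$ are counted in $\eta_b$. Hence
\[
\EE_bW\le r(\zeta_b+4\eta_b)\le4r\omega_b .
\]
Now condition on $i$, which determines $v_0$, $v_{r+1}$ and $z$. If $z>\theta$,
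then
\[
(v_0-v_{r+1})^2\le2\,\EE_b\bigl[W+(v_r-v_{r+1})^2\bigm|i\bigr].
\]
If $z\le\theta$, Markov's inequality gives $y_{r+1}\le y_r\le2\theta$ with
conditional probability at least $1/2$. Averaging
$(v_0-v_{r+1})^2\le3(W+v_r^2+v_{r+1}^2)$ over this event gives
\[
(v_0-v_{r+1})^2\le6\,\EE_b\bigl[W+v_r^2\,\ind{y_r\le2\theta}+v_{r+1}^2\,\ind{y_{r+1}\le2\theta}\bigm|i\bigr].
\]
Averaging over $i$, we get
$\EE_b(v_0-v_{r+1})^2\le6(\EE_bW+\omega_b)\le24\rho\omega_b$. As $i=p_{b^-}$ has
probability $1/2$, it follows that
\begin{equation}
\label{eq:step}
\bigl(v_{[p_{b^-}]}-v_{[p_b]}\bigr)^2\le48\rho\omega_b,
\qquad
\EE_b\bigl(v_j-v_{[p_b]}\bigr)^2\le56\rho\omega_b\quad(0\le j\le r+1).
\end{equation}
Follow parents from $b$ to $e$. By (P2), $v_{[p_b]}$ is the sum of $v_{[p_e]}$
and at most $2\Lambda$ differences, each bounded by \eqref{eq:step} for a
different block. Also $v_{[p_e]}^2\le\tau_e$. The Cauchy--Schwarz inequality
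gives
\[
v_{[p_b]}^2\le3\Lambda\Bigl(\tau_e+48\rho\sum_{b'>e}\omega_{b'}\Bigr)\le144\Lambda\rho\,\Ecal .
\]
Finally, by the second part of \eqref{eq:step},
\[
|\hb|_b^2=\varphi_b+\tau_b\le\varphi_b+\rho\bigl(112\rho\omega_b+288\Lambda\rho\,\Ecal\bigr)
\le400\Lambda\rho^2\Ecal .\qedhere
\]
\end{proof}

For $t<4M$, the warm-up makes $F_t$ strongly convex with modulus
$2\mu\min\{t,M\}\ge\mu t/2$. For $t\ge4M$, take the largest $e\le J-1$ with
$2^{e+1}M\le t$. Then $t<2^{e+3}M$, and
$F_t-2^{e-1}M(\bar f_e+\bar f_{e+1})$ is convex. So $F_t$ has modulus at least
$\mu t/16$. For every $\sigma$, the sequence is thus $(L,\alpha)$-admissible
with $\alpha=\mu/16$, and $L^2/\alpha=O(M\Lambda^6)$.

\subsection{What the learner can see}

Draw $\sigma$ uniformly at random and fix the learner's random bits.

\begin{lemma}
\label{lem:hide}
With probability at least $7/8$, in every test round the point played for
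position $i$ satisfies $y_{[i]}\le\delta$.
\end{lemma}
\begin{proof}
We compare the real game with a simulated one. The simulation maintains a prefix
of $[n]$ and a set $X\subseteq[M]$, both initially empty. A position is
\emph{open} if it lies in the prefix or is a lock position, in any block, whose
index is in $X$. Let $O$ be the set of open positions. It changes in two ways.
\begin{itemize}\itemsep0pt
\item At the end of epoch $e$, after the learner has chosen what to keep, the
prefix becomes $[p_e]$ and the indices of the kept losses join $X$.
\item In the test round for position $i$, immediately after the learner plays,
the prefix becomes $[i]$.
\end{itemize}
At all times $|X|\le mJ\le M/2$.

The simulation answers queries using \emph{censored} losses. Expand $f_{e,a}$ as
a finite sum, and delete each term $(y_j-2\theta)_+^2$ with
$A_j\not\subseteq O$, each gate of $U_{b,a}$ with $A_j\not\subseteq O$, and each
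$V_b$ with $[p_b]\not\subseteq O$. The other losses are left unchanged. The
censored version of an available loss is convex and depends on $\sigma$ only
through $\sigma_O$. Consequently, given the history of the simulation and the
open letters, the letters outside $O$ are independent and uniform.

Call a point $\xb$ \emph{blind} if $\xb[\{i\},\sigma_i]\le\delta$ for every
$i\notin O$. Each play and each query answer in the simulation is determined by
the history and the open letters. By Markov's inequality, it fails to be blind
with probability at most $n/(q\delta)$. With probability at least $7/8$, all of
these at most $Q+T$ points are therefore blind when they are produced.

We claim that near a blind point, every available loss equals its censored
version. At such a point $y_A\le\delta=\theta^2/8$ whenever $A\not\subseteq O$.
We check the three kinds of deleted terms.
\begin{itemize}\itemsep0pt
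\item A deleted term $(y_j-2\theta)_+^2$ has $y_j\le\delta<2\theta$, so it
vanishes near the point.
\item Consider a deleted gate of $U_{b,a}$ in $f_{e,a}$. If $e$ is the current
epoch, then $A_{j-1}\supseteq[p_e]$ by (P2), and the plain positions of block
$e$ are not open. If epoch $e$ has ended, then this loss was kept at its end, so
$a\in X$ and $A_j\setminus A_{j-1}\subseteq O$. In both cases
$A_{j-1}\not\subseteq O$. So $y_{j-1}<\theta^2/2$ and the gate vanishes near the
point.
\item Suppose $V_b$ is deleted. A nonempty prefix ends at a plain position or at
the end of a block, so it contains no lock position of block $b$. Then
$A_r\subseteq O$ requires $a_1,\dots,a_r\in X$, which has probability at most
$2^{-r}$. Hence $z\le2^{-r}+\delta<\theta^2/2$ for every $i$, and $V_b$ vanishes
near the point.
\end{itemize}
This proves the claim.

Now suppose a simulated answer $\xb$ is blind. The real and censored objectives
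are convex and agree near $\xb$, so $\xb$ also minimizes the real one. Their
sets of minimizers are convex and agree near $\xb$, so $\xb$ is also the real
minimizer of least norm. The values and subdifferentials at $\xb$ agree as well.
By induction, the two games coincide whenever all simulated points are blind.
Position $i$ is not open when the learner plays its test round, and the lemma
follows.
\end{proof}

\subsection{The regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ub$ be the point mass at $\sigma$, at which every $y_A$ equals $1$. Then
$\Psi(\ub)=K\rho$ and $f_{e,a}(\ub)\le5\theta K\rho$. By \eqref{eq:params} and
$M\ge2\Lambda$, the total loss of $\ub$ before the test is at most
\[
M\mu K\rho+5\theta K\rho T\le\frac{kM}{16}+\frac{kM}{16}\le\frac14k\sqrt{MN}.
\]
The learner's loss in those rounds is nonnegative. In each of the $kN$ test
rounds, the learner loses $\sqrt{M/N}\,(1-y_{[i]})\ge0$ more than $\ub$. By
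Lemma~\ref{lem:hide}, the regret averaged over $\sigma$ is at least
\[
\Bigl(\frac78(1-\delta)-\frac14\Bigr)k\sqrt{MN}\ge\frac12k\sqrt{MN}\ge\frac14\sqrt{kMT}.
\]
This holds for every value of the learner's random bits. Hence some fixed
$\sigma$ gives expected regret at least $\frac14\sqrt{kMT}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A stable leader guarantees logarithmic regret, but a learner must keep much of
the past to benefit from it. Theorem~\ref{thm:main} gives the rate of exchange
for every buffer size, and shows that in high dimension extra queries cannot
replace stored losses. Theorem~\ref{thm:bag} shows that curvature of the
population risk is enough for a stability argument in any norm, provided that
solutions are averaged.

Several questions remain. Our bounds differ by a power of $\ln T$, which we have
not tried to optimize. The hard instances have dimension at least exponential in
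$T$, and we do not know the trade-off when the dimension is polynomial. The
bagged leader solves $2^n$ optimization problems. Can its guarantee be attained
in every norm with polynomially many? Finally, our lower bound is a worst case
over norms and domains. It would be good to know which geometric property of a
given domain determines its own trade-off.

{\small
\begin{thebibliography}{99}\itemsep0pt

\bibitem{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization.
\emph{JMLR}, 2002.

\bibitem{B96} L.~Breiman. Bagging predictors. \emph{Machine Learning}, 1996.

\bibitem{CPP22} X.~Chen, C.~Papadimitriou, and B.~Peng. Memory bounds for
continual learning. In \emph{FOCS}, 2022.

\bibitem{EEP05} A.~Elisseeff, T.~Evgeniou, and M.~Pontil. Stability of
randomized learning algorithms. \emph{JMLR}, 2005.

\bibitem{EKW14} T.~van Erven, W.~Kot{\l}owski, and M.~K. Warmuth. Follow the
leader with dropout perturbations. In \emph{COLT}, 2014.

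\bibitem{F94} P.~M. Fenwick. A new data structure for cumulative frequency
tables. \emph{Software: Practice and Experience}, 1994.

\bibitem{G19} D.~Garber. Logarithmic regret for online gradient descent beyond
strong convexity. In \emph{AISTATS}, 2019.

\bibitem{HAK07} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms
for online convex optimization. \emph{Machine Learning}, 2007.

\bibitem{HK14} E.~Hazan and S.~Kale. Beyond the regret minimization barrier:
optimal algorithms for stochastic strongly-convex optimization. \emph{JMLR},
2014.

\bibitem{JN14} A.~Juditsky and Y.~Nesterov. Primal-dual subgradient methods for
minimizing uniformly convex functions. arXiv:1401.1792, 2014.

\bibitem{KV05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision
problems. \emph{JCSS}, 2005.

\bibitem{KSJK13} P.~Kar, B.~Sriperumbudur, P.~Jain, and H.~Karnick. On the
generalization ability of online learning algorithms for pairwise loss
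functions. In \emph{ICML}, 2013.

\bibitem{LSB12} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach
to obtaining an $O(1/t)$ convergence rate for the projected stochastic
subgradient method. arXiv:1212.2002, 2012.

\bibitem{MSSV22} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient
convex optimization requires superlinear memory. In \emph{COLT}, 2022.

\bibitem{M17} H.~B. McMahan. A survey of algorithms and analysis for adaptive
online learning. \emph{JMLR}, 2017.

\bibitem{MNS26} M.~Menart, A.~Nikolov, and O.~Shamir. Stronger memory-query
tradeoffs for convex optimization: the limitations of subquadratic memory.
arXiv:2607.24827, 2026.

\bibitem{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.

\bibitem{PR23} B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff
for online learning. In \emph{FOCS}, 2023.

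\bibitem{RSS12} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Making gradient descent
optimal for strongly convex stochastic optimization. In \emph{ICML}, 2012.

\bibitem{RB11} S.~Ross and J.~A. Bagnell. Stability conditions for online
learnability. arXiv:1108.3154, 2011.

\bibitem{SJT12} A.~Saha, P.~Jain, and A.~Tewari. The interplay between stability
and regret in online learning. arXiv:1211.6158, 2012.

\bibitem{SK08} S.~Shalev-Shwartz and S.~M. Kakade. Mind the duality gap:
logarithmic regret algorithms for online optimization. In \emph{NIPS}, 2008.

\bibitem{SSSS10} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan.
Learnability, stability and uniform convergence. \emph{JMLR}, 2010.

\bibitem{SBW24} J.~A. Soloff, R.~F. Barber, and R.~Willett. Bagging provides
assumption-free stability. \emph{JMLR}, 2024.

\bibitem{V85} J.~S. Vitter. Random sampling with a reservoir. \emph{ACM
Transactions on Mathematical Software}, 1985.

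\bibitem{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for
optimizing composite objectives. In \emph{NIPS}, 2016.

\end{thebibliography}}

\end{document}
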